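# Inherent Limits of Cascade Correlation for Tree Structures

Claude

*Autonomous unpublished manuscript*

Cascade correlation networks for structures are universal approximators on inputs of limited height, but their sigmoidal versions cannot simulate all finite automata. We ask whether the architecture or the choice of neuron is responsible. For sequences it is the neuron: one fixed nonmonotone activation function yields all finite automata. For trees it is the architecture. For every activation function definable in an o-minimal structure and every bound on the order of multiplicative neurons, no recursive cascade correlation network evaluates arithmetic expressions modulo a sufficiently large prime $p$. This holds for any number of neurons, arbitrary real weights, exact arithmetic, and access to context. On an explicit distribution of expressions of growing height, the output of the network becomes independent of the correct answer. The same holds for cascades of small, fully connected piecewise linear blocks. Here blocks of $\Theta(\log p)$ nonlinear neurons are necessary and sufficient, so the amount of feedback induces an infinite hierarchy of regular tree languages. Below this threshold, piecewise linear networks without context need $\Omega(h/\log h)$ neurons for trees of height $h$, while $O(h\log p)$ neurons suffice without any feedback.

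## 1 Introduction

Recursive neural networks process a tree by applying the same transition at every vertex, from the leaves to the root. If their neurons are fully connected, they can simulate every finite tree automaton (Sperduti, 1997; Carrasco & Forcada, 2001). Cascade correlation gives up full connectivity in order to train one neuron at a time. Each neuron receives feedback from itself and input from older neurons only. Recurrent cascade correlation (RCC) applies this scheme to sequences (Fahlman, 1991), and recursive cascade correlation (RecCC) applies it to trees (Sperduti, Majidi, & Starita, 1996). In the contextual version (CRecCC), a neuron also sees the older neurons at the parents of a vertex (Micheli, Sona, & Sperduti, 2004).

Hammer, Micheli, and Sperduti (2005) investigated what this restriction of the recurrence costs. They proved that RCC networks, and RecCC and CRecCC networks with multiplicative neurons, are universal approximators in probability on sequences, trees, and a large class of acyclic graphs, respectively. Their construction discards all inputs beyond some height and grows with that height. It does not determine what one network can do on structures of all sizes.

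Several limitations in this long-term limit are known. RCC networks with threshold or sigmoidal neurons miss certain finite automata (Giles et al., 1995; Kremer, 1996), and this carries over to trees (Sperduti, 1997). Ring (1998) treats transfer functions with finitely many values or fixed points. Knorozova and Ronca (2024) show that the regular languages of tanh cascades with positive recurrent weights are the star-free ones. They point out that it is unclear whether the failure to capture all regular languages stems from the architecture or from the activation functions. Related results for stacked recurrent layers concern sequences and assume limited precision (Merrill, Petty, & Sabharwal, 2024; Nowak, Cotterell, & Boumasmoud, 2026; Zubić, Li, Wang, & Scaramuzza, 2026).

We show that a suitable activation function removes the limitation for sequences, whereas for trees no activation function from a very large class does. The class contains the logistic, Gaussian, Heaviside, ReLU, and GELU functions. A single task, evaluating sums and products modulo a large prime, defeats all these cascades. It also defeats cascades of piecewise linear blocks with a bounded number of nonlinear neurons. For the latter we determine the necessary block size up to a constant factor.

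The difficulty is that the prime is fixed before the size of the network. Moreover, two multiplicative neurons can store the entire input (Hammer et al., 2005), so counting states is of no help. We show instead that the stored information becomes inaccessible to every test of bounded complexity.

Several ingredients are borrowed. Macintyre and Sontag (1993) introduced o-minimality into the theory of neural networks. We use the regularity lemma of Chernikov and Starchenko (2018), who also observed that such regularity conflicts with the arithmetic of large finite fields. That conflict concerns one relation of fixed complexity, whereas our networks may be arbitrarily complex compared to $p$. Our estimate for the equation $a_1a_2+a_3+a_4=a$ follows Sárközy (2005). Our treatment of piecewise linear blocks builds on lower bounds for inner products by means of rectangles (Chor & Goldreich, 1988; Gröger & Turán, 1991; Nisan, 1993). Removing the factors of a cascade one at a time is familiar for finite tree algebras (Bojańczyk, Straubing, & Walukiewicz, 2012).

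We first define the models and the task. After settling the case of sequences, we prove the main theorem for trees, first for single blocks and then for cascades. We then derive the bounds on feedback and size and close with a discussion.

## 2 Cascade Models for Trees

We consider finite trees in which every vertex $v$ is a leaf or has two children $ch_1(v)$ and $ch_2(v)$. The root has depth 0, and the height is the largest depth. Trees are special acyclic graphs, so our negative results also apply to networks for graphs.

**2.1 Block Cascades.** A *block cascade* consists of $L$ blocks. Block $i$ assigns to each vertex a state $x_i(v)\in\mathbb R^{d_i}$ by

$$x_i(v)=\tau_i\big(x_i(ch_1(v)),\,x_i(ch_2(v));\ z_i(v),\,w\big).$$

The vector $z_i(v)$ contains the encoded label of $v$, its position (root, first child, or second child), and the states of all blocks $j<i$ at $v$, at its children, and at its parent. Missing neighbors contribute default states. The real vector $w$ collects the weights, the default states, and the codes of the labels. The maps $\tau_1,\dots,\tau_L$ form the *architecture*. If states of parents are not used, the cascade is *without context*.

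A *gate* of block $i$ is a map $(x,y)\mapsto\tau_i(x,y;z,w)$ for any fixed $z$ and $w$. Two examples will be important.

In a CRecCC network each block is one neuron. A multiplicative neuron of order at most $\nu$ applies an activation function $\sigma$ to a polynomial of degree at most $\nu$ in its inputs. Its gates have the form $\sigma(q(x,y))$, where $q$ is a polynomial of degree at most $\nu$ in two variables. Standard neurons have $\nu=1$. RecCC networks are the special case without context, and RCC networks are the analog with one child per vertex.

In a *piecewise linear network*, each neuron applies the ReLU function $\max(0,\cdot)$, the Heaviside function, or the identity to an affine function of its inputs. The neurons are ordered and divided into consecutive blocks. A neuron of block $i$ reads $z_i(v)$, the preceding neurons of its block at $v$, and all neurons of its block at both children. The *feedback width* is the largest number of nonlinear neurons in one block.

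**2.2 Types of Blocks.** Fix an o-minimal expansion of the real field (van den Dries, 1998). Its *definable* sets include the semialgebraic sets and are closed under Boolean operations, products, and projections. Every definable subset of $\mathbb R$ is a finite union of points and intervals. A map is definable if its graph is. A *definable family* consists of the sets or maps obtained from one definable set or map by fixing real parameters. All activation functions named in the introduction are definable in a common structure (Wilkie, 1996; Speissegger, 1999).

We assume throughout that the maps $\tau_i$ are definable. They need not be continuous or bounded. A *test* is a definable map from a real vector space to a finite set. Within a definable family of tests, this finite set is fixed. Examples are thresholding and rounding to $\{0,\dots,p-1\}$.

A *half-line* is a subset of $\mathbb R$ that is closed upward or downward. A subset of $\mathbb R^2$ is *monotone* if it is closed upward in both coordinates, possibly after reversing one or both axes.

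**Definition 1.** *A gate $\mathbb R^2\to\mathbb R$ is $c$-simple if the preimage of every half-line is a Boolean combination of at most $c$ monotone sets. A gate $\mathbb R^d\times\mathbb R^d\to\mathbb R^d$ is $k$-affine if it can be evaluated by asking, adaptively and at most $k$ times, whether an affine function of its arguments is nonnegative, and then applying an affine map determined by the answers.*

*A block is weak for the prime $p$ if all its gates are $c$-simple for an integer $c\ge1$ with $p\ge(4c)^{20}$, or all its gates are $k$-affine for an integer $k\geq 0$ with $p\ge2^{60k}$.*

The blocks of a piecewise linear network of feedback width $k$ have $k$-affine gates, since one question per nonlinear neuron suffices. Single neurons are covered by the next lemma.

**Lemma 1.** *For every definable family of gates $\mathbb R^2\to\mathbb R$, there is a $c$ such that all its members are $c$-simple.*

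**Proof.** The preimages of half-lines form a definable family of planar sets. Cell decomposition and the monotonicity theorem hold uniformly in such families (van den Dries, 1998, chapter 3). Hence each preimage is a union of boundedly many sets

$$\{x\in I,\ y=f(x)\}\quad\text{or}\quad\{x\in I,\ f(x)<y<f'(x)\},$$

where $I$ is a point or an interval and $f,f'$ are monotone, possibly with constant value $\pm\infty$. Extend $f,f'$ to monotone functions $\mathbb R\to[-\infty,\infty]$. Each of these sets is then a Boolean combination of four monotone sets, two for the condition on $x$ and two for the condition on $y$. $\square$

**2.3 Arithmetic Expressions.** Let $p$ be prime. An *expression* is a tree with leaf labels in $\mathbb F_p$ and interior labels in $\{+,\times\}$. Its value is $val(t)\in\mathbb F_p$. A tree automaton with $p$ states computes $val$, so $Z_p=\{t: val(t)=0\}$ is a regular tree language. A network *recognizes* $Z_p$ if membership is decided by comparing its output at the root with a threshold.

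We use the following random expressions. $E_0$ is a leaf with a uniformly distributed label, and

$$E_{n+1}=(T_1\times T_2)+(T_3+T_4),$$

where $T_1,\dots,T_4$ are independent copies of $E_n$. Thus $E_n$ is a complete binary tree of height $2n$ in which only the leaf labels are random. Its value, denoted by $val$, is uniformly distributed.

For a random variable $Y$ with finitely many values, the *bias* $\Delta(Y)$ is the largest total variation distance between the law of $Y$ given $val=a$ and its law given $val=b$, over all $a,b\in\mathbb F_p$. Bias 0 means that $Y$ is independent of the value. The indicator of $Z_p$ has bias 1. The definition gives the following properties.

- **(B1)** A function of $Y$ has bias at most $\Delta(Y)$. Moreover, $\Delta(Y')\le\Delta(Y)+p\,P(Y\ne Y')$.
- **(B2)** If $W$ is independent of $val$, the bias of $Y$, and even of $(W,Y)$, is at most the expected bias of $Y$ conditioned on $W$.
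- **(B3)** $P(Y=val)\le1/p+\Delta(Y)$.

## 3 Approximation Ability in the Long-Term Limit

**3.1 Sequences.** We first observe that no argument confined to sequences can prove a limitation for all definable neurons. Define $\sigma^*$ on $\frac12\mathbb Z$ by

$$\sigma^*(0)=1,\qquad\sigma^*(1/2)=3/2,\qquad\sigma^*(1)=0,$$

and $\sigma^*(z)=z$ otherwise. Extend it to $\mathbb R$ by linear interpolation.

**Theorem 1.** *Every function computed by a finite automaton is computed exactly, on sequences of all lengths, by an RCC network of standard $\sigma^*$-neurons with a linear output.*

The elementary proof is in appendix A.1. Since $\sigma^*$ has five breakpoints, piecewise linear networks of feedback width five also simulate all finite automata on sequences.

**3.2 Trees.** Our main result is the following.

**Theorem 2.** *Assume all blocks of an architecture are weak for $p$, and let $\mathcal G$ be a definable family of tests on the states at the root. Then, for the input $E_n$,*

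$$\lim_{n\to\infty}\ \sup_{w,\ g\in\mathcal G}\ \Delta\big(g(x_1(root),\dots,x_L(root))\big)=0.$$

The proof has three steps.

I. For a single neuron, the bias of threshold tests is halved every two levels.

II. For a single piecewise affine block, the inputs can be partitioned so that the parts almost determine the outcome of a test but reveal almost nothing about the value.

III. If no test on the earlier blocks has appreciable bias, these blocks can be replaced by constants. This reduces a cascade to steps I and II.

For the first two steps, define a *circuit on $E_n$* as an assignment of a gate to each interior vertex and of an arbitrary map $\mathbb F_p\to\mathbb R^d$ to each leaf. The gates and maps may vary from vertex to vertex. The *output* $X$ is the resulting state at the root.

*3.2.1 Two Known Tools.* Write $e(a)=\exp(2\pi ia/p)$. For $A,B\subseteq\mathbb F_p^m$ and $\xi\in\mathbb F_p\setminus\{0\}$, the Cauchy-Schwarz inequality and the orthogonality of characters give

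$$\Big|\sum_{\alpha\in A,\,\beta\in B}e(\xi\langle\alpha,\beta\rangle)\Big|\le\sqrt{p^m|A||B|}.\tag{3.1}$$

The second tool is due to Chernikov and Starchenko (2018, section 5).

**Regularity Lemma.** *Assume $\mathcal G$ is a definable family of tests on $(\mathbb R^d)^M$, and $\delta>0$. Then there are a number $K$ and a definable family $\mathcal P$ of subsets of $\mathbb R^d$ with the following property. For every $g\in\mathcal G$ and all finitely supported probability measures $\mu_1,\dots,\mu_M$ on $\mathbb R^d$, the space $\mathbb R^d$ can be partitioned into at most $K$ members of $\mathcal P$ such that the products of $M$ parts on which $g$ is not constant have total measure at most $\delta$ under $\mu_1\times\dots\times\mu_M$.*

This follows from their statement for one definable relation and one measure. Different measures are replaced by their average, with $\delta/M^M$ in place of $\delta$. The parameter of $g$ is appended as a coordinate carrying a point mass. The partitions for the level sets of $g$ are combined by common refinement. It will matter that $g$ is constant on entire products of parts, including points outside the supports of the measures.

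*3.2.2 A Single Neuron.* A set *splits* $A$ if it contains some but not all elements of $A$. For a random nonempty finite set $A\subset\mathbb R$, define

$$spl(A)=\sup_H P(H\text{ splits }A),$$

where $H$ ranges over the half-lines.

**Lemma 2.** *Assume $A$ and $B$ are independent and $F$ is $c$-simple. Then*

$$spl(F(A\times B))\le c\,\big(spl(A)+spl(B)\big).$$

**Proof.** If $H$ splits $F(A\times B)$, then one of the $c$ monotone sets describing $F^{-1}(H)$ splits $A\times B$. Consider such a set $S$, without loss of generality closed upward. If it splits $A\times B$, it contains $(\max A,\max B)$ but not $(\min A,\min B)$.

If $S$ contains $(\max A,\min B)$, the half-line $\{x:(x,\min B)\in S\}$ splits $A$. Otherwise the half-line $\{y:(\max A,y)\in S\}$ splits $B$. By independence, these two events have probabilities at most $spl(A)$ and $spl(B)$. $\square$

**Lemma 3.** *Assume $p\ge(4c)^{20}$, and let $X$ be the output of a circuit on $E_n$ with $c$-simple gates. Then $\Delta(\mathbf 1[X\in H])\le2^{-n}$ for every half-line $H$.*

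**Proof.** The case $n=0$ is trivial. For the inductive step, put $\ell=2^{-(n-1)}$. Let $X_1,\dots,X_4$ be the states at the grandchildren of the root, and let $a_1,\dots,a_4$ be the values of their subtrees. Then

$$X=F(X_1,\dots,X_4):=F_0\big(F_1(X_1,X_2),F_2(X_3,X_4)\big),\qquad val=a_1a_2+a_3+a_4.$$

Let $q_{j,a}$ be the quantile function of $X_j$ given $a_j=a$. Without changing the joint law, we can write $X_j=q_{j,a_j}(U_j)$. Here the $U_j$ are uniform on $(0,1)$ and independent of each other and of $a_1,\dots,a_4$. Put

$$A_j=\{q_{j,a}(U_j):a\in\mathbb F_p\}.$$

The half-line $(-\infty,\theta]$ splits $A_j$ only if $U_j$ lies between the smallest and the largest of the numbers $P(X_j\le\theta\mid a_j=a)$. As $X_j$ has finitely many values, other half-lines reduce to this case. Induction therefore gives $spl(A_j)\le\ell$.

By lemma 2, $H$ splits $F(A_1\times\dots\times A_4)$ with probability at most $4c^2\ell$. If it does not, the bias of $\mathbf 1[X\in H]$ given $U=(U_1,\dots,U_4)$ is zero. By (B2), it suffices to show that this conditional bias is at most $1/(8c^2)$ for every $U$.

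Fix $U$ and put $r=128c^4$. For each $j$, sort the elements $a\in\mathbb F_p$ by $q_{j,a}(U_j)$, and cut the list into $r$ consecutive groups of at most $2p/r$ elements. This partitions $\mathbb F_p^4$ into $r^4$ boxes. Let $J$ be the box containing $(a_1,\dots,a_4)$.

A half-line splits the image of at most one group. Hence the image of the group containing $a_j$ has $spl$ at most $2/r$. By lemma 2, the indicator $\mathbf 1[X\in H]$ is constant on $J$ except with probability

$$8c^2/r=1/(16c^2).$$

Next we show that $J$ reveals little about the value. Let $N_a$ count the points with $val=a$ in a box $B=B_1\times\dots\times B_4$. Expanding in characters, and then using equation 3.1, the Cauchy-Schwarz inequality, and Parseval's identity, we find

$$\Big|N_a-\frac{|B|}p\Big|\le\frac{\sqrt{p|B_1||B_2|}}p\sum_{\xi\ne0}\Big|\sum_{b\in B_3}e(\xi b)\Big|\,\Big|\sum_{b\in B_4}e(\xi b)\Big|\le\sqrt{p|B|}.$$

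Division by $p^3$ yields

$$|P(J=B\mid val=a)-P(J=B)|\le\sqrt{P(J=B)/p}.$$

Summing over the $r^4$ boxes, we see that conditioning on $val=a$ changes the law of $J$ by at most $r^2/(2\sqrt p)\le1/(128c^2)$ in total variation.

Let $\pi$ be the probability that $X\in H$ holds throughout $J$. Then every probability $P(X\in H\mid val=a)$ lies between $\pi-1/(128c^2)$ and $\pi+1/(16c^2)+1/(128c^2)$. This interval is shorter than $1/(8c^2)$. $\square$

*3.2.3 A Single Piecewise Affine Block.* States of higher dimension cannot be sorted, so we need a different argument. A *rectangle* is a product of two finite sets. A function on a rectangle is *additive* if it has the form $f(\alpha)+f'(\beta)$.

**Lemma 4.** *Assume a real additive function on $A\times B$ is given. Then $A\times B$ can be partitioned into rectangles $R$, on each of which the function is everywhere negative or everywhere nonnegative, such that*

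$$\sum_R|R|^{3/4}\le8(|A||B|)^{3/4}.$$

**Proof.** Use induction on $|A|$, the empty case being trivial. Sort $A$ by $f$. Choose a middle element $\alpha^*$, so that the sets $A_-$ before it and $A_+$ after it each have at most $|A|/2$ elements. Put $B_+=\{\beta:f(\alpha^*)+f'(\beta)\ge0\}$ and $B_-=B\setminus B_+$.

The function is nonnegative on $(A_+\cup\{\alpha^*\})\times B_+$ and negative on $(A_-\cup\{\alpha^*\})\times B_-$. Apply induction to the remaining rectangles $A_-\times B_+$ and $A_+\times B_-$. Since $|B_+|^{3/4}+|B_-|^{3/4}\le2^{1/4}|B|^{3/4}$, the total is at most $(2+8/\sqrt2)(|A||B|)^{3/4}$, as required. $\square$

For $n\ge1$, we single out $m=2^{n-1}$ pairs of *active* leaves of $E_n$. In $E_1$ these are the two factors of the product. In $E_{n+1}$ they are the active pairs of $T_3$ and $T_4$. Denote their labels by $(\alpha_j,\beta_j)$, $j=1,\dots,m$. Once the other leaves are fixed,

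$$val=\langle\alpha,\beta\rangle+\text{constant}.$$

By induction, exactly $2^{n+1}-2<4m$ interior vertices lie above an active leaf.

Let $\mu$ be the uniform measure on $\mathbb F_p^m\times\mathbb F_p^m$. The *cost* of a partition of this set into rectangles is $\sum_R\mu(R)^{3/4}$. If a partition is given for each labeling of the inactive leaves, the *transcript* $\Pi$ consists of that labeling and the rectangle containing $(\alpha,\beta)$.

**Lemma 5.** *(a) Assume a circuit on $E_n$ has $k$-affine gates. For each labeling of the inactive leaves, there is a partition of cost at most $2^{12km}$ such that the output is additive on each rectangle.*

*(b) For any choice of partitions of cost at most $\omega$, the transcript has bias at most $\omega\,p^{1-m/4}$.*

**Proof.** (a) Start with the trivial partition. The states of the leaves are additive, and those of vertices with no active leaf below them are constant. Process the other vertices from the leaves upward. On each current rectangle, the next question concerns the sign of an additive function. Lemma 4 refines the partition so that the answer is constant on each part, and it multiplies the cost by at most 8. Once all questions of a gate are answered, its output is additive on each part. There are at most $4km$ rounds of refinement.

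(b) Fix the inactive leaves and $a\in\mathbb F_p$. The quantity

$$|\mu(R\cap\{val=a\})-\mu(R)/p|$$

is at most $\mu(R)$. By equation 3.1, it is also at most $\mu(R)^{1/2}p^{-m/2}$. Hence it is at most the geometric mean $\mu(R)^{3/4}p^{-m/4}$. Sum over $R$, average over the inactive leaves, and use $P(val=a)=1/p$. The law of $\Pi$ given $val=a$ is then within total variation distance $\frac12\omega\,p^{1-m/4}$ of its unconditional law. $\square$

Steps I and II can now be summarized in one statement.

**Lemma 6.** *Assume a block of dimension $d$ is weak for $p$. Let $\mathcal G$ be a definable family of tests on $\mathbb R^d$, and let $\epsilon>0$. Then there is an $n$ such that $\Delta(g(X))\le\epsilon$ for every $g\in\mathcal G$ and every circuit on $E_n$ built from gates of this block.*

**Proof.** Suppose the gates are $c$-simple. By o-minimality, there is a $K$ such that each $g\in\mathcal G$ is determined by membership in at most $K$ half-lines. These cut $\mathbb R$ into consecutive intervals. The probability of an interval is a difference of probabilities of half-lines, and each cut bounds two intervals. Lemma 3 therefore gives $\Delta(g(X))\le K2^{-n}$.

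Suppose the gates are $k$-affine. On each rectangle $R$ of lemma 5a we have $X=f(\alpha)+f'(\beta)$. Apply the regularity lemma to the tests $(s,s')\mapsto g(s+s')$, with $\delta=\epsilon/(2p)$ and the laws of $f(\alpha)$ and $f'(\beta)$ on $R$. It divides $R$ into at most $K^2$ rectangles such that those on which $g(X)$ is not constant cover at most a fraction $\delta$ of $R$. The number $K$ does not depend on $n$ or on the circuit.

The refined partitions have cost at most $K^22^{12km}\le K^2p^{m/5}$. Their transcript determines $g(X)$ except with probability $\delta$. Lemma 5b and (B1) give

$$\Delta(g(X))\le K^2p^{1-m/20}+\epsilon/2.$$

In both cases a large $n$ suffices. $\square$

*3.2.4 Removing the Earlier Blocks.* We use two facts about context.

First, context has bounded reach. If $v$ has depth at least $j$ in a tree $t$, then $x_j(v)$ does not change when $t$ is made a subtree of a larger tree. This follows by induction on $j$ and, for fixed $j$, from the leaves upward. Indeed, block $j$ reads only blocks $j'<j$ at the parent of $v$, whose depth is at least $j-1$.

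Second, the states of blocks $1,\dots,i$ on one complete level of a tree, together with the labeled part above that level, determine their states above it. They are computed block by block, each block from that level upward. This computation is defined for arbitrary real values on the level, whether or not they arise from an input tree.

**Proof of Theorem 2.** Let $S_i^D(t)$ be the vector of the states of blocks $1,\dots,i$ at all vertices of depth $2D$ in $t$. We prove the following claim by induction on $i$.

> For every $D\ge0$, every definable family $\mathcal G$ of tests, and every $\epsilon>0$, there is an $n_0$ such that $\Delta(g(S_i^D(E_n)))\le\epsilon$ for all $n\ge n_0$, all $g\in\mathcal G$, and all $w$.

The case $i=0$ is trivial, and the case $i=L$, $D=0$ is the theorem. Assume the claim for $i-1$, and fix $D$, $\mathcal G$, and $\epsilon$.

*Cutting the tree.* Fixing all arguments of a member of $\mathcal G$ except the state of block $i$ at one vertex gives a test on $\mathbb R^{d_i}$. These tests form a definable family. Choose $r$ such that lemma 6 holds on $E_r$ for this family and block $i$, with error $\epsilon/(2\cdot4^D)$. Put $M=4^{D+r}$ and $\delta=\epsilon/(4p)$.

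The subtrees $t_1,\dots,t_M$ of $E_n$ at depth $2(D+r)$ are independent copies of $E_{n'}$, where $n'=n-D-r$. Assume $n'\ge L$. Write

$$s(t)=S_i^L(t)=(b(t),y(t)),$$

where $b(t)=S_{i-1}^L(t)$ contains the earlier blocks and $y(t)$ contains block $i$. By the two facts above,

$$g(S_i^D(E_n))=G(s(t_1),\dots,s(t_M)),$$

where $G$ runs the network upward from depth $2(D+r+L)$ and then applies $g$. The labels above that depth do not depend on $n$. Hence all the tests $G$ belong to one definable family, independent of $n$, $g$, and $w$.

Apply the regularity lemma to $G$, with error $\delta$ and the law of $s(E_{n'})$ in each coordinate. Let $P_1,\dots,P_K$ be the parts. Define

$$\gamma(b)=\{\kappa:\ (b,y)\in P_\kappa\text{ for some }y\}.$$

Projections of definable sets are definable. Hence the tests $\gamma$ also belong to one definable family, independent of $n$, $g$, and $w$. By induction, for all sufficiently large $n$, uniformly in $g$ and $w$,

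$$\Delta\big(\gamma(b(E_{n'}))\big)\le\delta/(pM).$$

*Coupling.* By this bound, there is a random tuple of trees $(t^a)_{a\in\mathbb F_p}$ with two properties. Each $t^a$ is distributed as $E_{n'}$ given $val=a$. Except with probability $\delta/M$, we have $\gamma(b(t^a))=\gamma(b(t^0))$ for all $a$. To obtain it, couple each $\gamma(b(t^a))$ optimally with $\gamma(b(t^0))$, and then draw the trees conditionally on these outcomes.

Let $W$ consist of $M$ independent tuples $(t_j^a)_a$ of this kind. Call $W$ *good* if the equalities hold in all $M$ tuples. This fails with probability at most $\delta$. We generate $E_n$ by drawing uniform values $a_1,\dots,a_M$, independent of each other and of $W$, and setting $t_j=t_j^{a_j}$. Then $val$ is a function of the $a_j$ and is independent of $W$.

*Replacing the earlier blocks.* Let $W$ be good. The index of the part containing $s(t_j^a)$ belongs to $\gamma(b(t_j^a))=\gamma(b(t_j^0))$. We can therefore choose $y_j(a)$ such that $(b(t_j^0),y_j(a))$ lies in the same part as $s(t_j^a)$. Define

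$$Y=G\big((b(t_1^0),y_1(a_1)),\dots,(b(t_M^0),y_M(a_M))\big).$$

If $W$ is not good, let $Y$ be constant. Whenever $W$ is good and $G$ is constant on the product of parts containing $(s(t_1),\dots,s(t_M))$, the variable $Y$ equals the original outcome. Thus

$$P\big(Y\ne g(S_i^D(E_n))\big)\le2\delta.\tag{3.2}$$

*Applying the result for one block.* Fix a good $W$. In the computation of $Y$, the starting values of blocks $1,\dots,i-1$ do not depend on the $a_j$. Consequently none of their states does, including those read as context. Block $i$ therefore applies a fixed gate at each vertex, and its state at the root of $t_j$ depends on $a_j$ alone. Its states at depth $2D$ are thus the outputs of $4^D$ circuits on independent copies of $E_r$, whose leaf labels are the $a_j$.

Condition on the values of these $4^D$ copies. Their outputs remain independent. By the choice of $r$, changing one of the values changes the law of $Y$ by at most $\epsilon/(2\cdot4^D)$, as we see by fixing the other outputs. Changing the values one at a time shows that any two of these conditional laws are within $\epsilon/2$. The laws of $Y$ given $val$ are mixtures of them. Hence the bias of $Y$ given $W$ is at most $\epsilon/2$.

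Finally, (B1), (B2), and equation 3.2 yield

$$\Delta\big(g(S_i^D(E_n))\big)\le\epsilon/2+2p\delta=\epsilon.\qquad\square$$

**3.3 Consequences.** We first return to the original models.

**Theorem 3.** *Assume $\sigma$ is definable and $\nu\ge1$. Then there is a $p_0$ such that the following holds for every prime $p\ge p_0$. No CRecCC network whose neurons have order at most $\nu$ and activation function $\sigma$ or the identity recognizes $Z_p$. For each such architecture, the rounded output equals $val(E_n)$ with probability at most $1/p+o(1)$ as $n\to\infty$, uniformly in the weights.*

**Proof.** The gates $\sigma(q(x,y))$ and $q(x,y)$ with $\deg q\le\nu$ form a definable family that does not depend on the size of the network. Take $c$ from lemma 1 and put $p_0=(4c)^{20}$. Now apply theorem 2 to thresholding and to rounding, and use (B3). $\square$

In particular, no such network approximates the indicator of $Z_p$ on all trees with error below $1/2$. This includes the activation function $\sigma^*$, which is complete for sequences. The same proof applies if each scalar state is computed by a feedforward network of bounded size, as in theorem 9 of Hammer et al. (2005).

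The large alphabet is inessential. Replace each leaf $a$ by a fixed sum of ones with value $a$. The induction for theorem 2 is unchanged, because it uses only the operations above the cut and the independent subtrees with uniform values below it. Thus the three labels $1,+,\times$ suffice.

Some restriction on $\sigma$ is necessary. Encode a label as $(u,e_+,e_\times)$, where $u\in\{0,\dots,p-1\}$ is the value of a leaf and is 0 otherwise, and $e_+,e_\times\in\{0,1\}$ indicate the operation. With default state 0, a single neuron that takes the fractional part of $u/p+e_+(x+y)+p\,e_\times xy$ computes $val/p$ on all trees.

Next we determine how much feedback the task requires.

**Theorem 4.** *The least feedback width of a piecewise linear network that recognizes $Z_p$, with or without context, is greater than $\frac1{60}\log_2p$ and at most $3\lceil\log_2p\rceil+1$.*

**Proof.** If the width is at most $\frac1{60}\log_2p$, all blocks are weak, and theorem 2 applies.

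For the upper bound, use the encoding $(u,e_+,e_\times)$. Let $x,y\in\{0,\dots,p-1\}$ be the values of the children, with default 0. Let $j$ run downward from $\lceil\log_2p\rceil-1$ to 0. The neurons

$$y_j=\mathbf 1\Big[y-\sum_{i>j}2^iy_i\ge2^j\Big]$$

compute the binary digits of $y$. The integer result of the operation at the vertex is

$$z=u+\max\big(0,\,x+y-2p(1-e_+)\big)+\sum_j2^j\max\big(0,\,x-p(2-y_j-e_\times)\big),$$

and $0\le z<p^2$. The neurons $q_j=\mathbf 1[z-p\sum_{i>j}2^iq_i\ge p2^j]$ compute the digits of $\lfloor z/p\rfloor$. A linear neuron outputs the remainder $z-p\sum_j2^jq_j$. $\square$

Hence the classes of regular tree languages recognized with feedback width $k$ form an infinite hierarchy. For sequences, the corresponding hierarchy collapses by theorem 1.

For piecewise linear networks without context, we can also say at which height the failure occurs.

**Theorem 5.** *There is an absolute constant $C$ with the following property. Assume $p\ge2^{60k}$. Consider a piecewise linear network without context that has $N$ neurons, $L$ blocks, and feedback width at most $k$. If $n\ge CL\log_2(2N)$, then every threshold test on its output has bias at most $1/4$ on $E_n$.*

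The proof is in appendix A.2. Since $L\le N$, such a network needs $N=\Omega(h/\log h)$ neurons to recognize $Z_p$ on trees of height at most $h$. Conversely, take $h+1$ copies of the network from theorem 4, and let each copy read the preceding copy at the children. This uses $O(h\log p)$ neurons and no feedback. For fixed $p$, feedback below the threshold therefore saves at most a factor $O(\log h)$ over this unfolded network.

## 4 Discussion

On inputs of limited height, cascades and fully recursive networks approximate the same functions. On sequences of unlimited length, a suitable neuron lets cascades simulate all finite automata. We have shown that on trees the restricted recurrence is itself the obstacle. It persists under any definable activation function, multiplication of bounded order, context, and unlimited precision. Enlarging the blocks removes it, and in the piecewise linear case no bounded block size serves all tree automata.

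Theorem 2 covers further models. A layer that is affine in its own states at the children has 0-affine gates. This is true whatever its dimension, and whatever definable functions of the earlier layers supply its coefficients. Layers without feedback have constant gates. Any stack of such layers, such as a gated linear state space model on trees, therefore fails for every prime, including $p=2$.

Three questions remain open. The constants in definition 1 are large, and we do not know the smallest hard prime for particular nonlinear neurons. Theorem 2 provides no rate, and we have proved one only in the setting of theorem 5. Finally, our results do not cover blocks of two or more mutually recurrent sigmoidal neurons. Counting questions as in lemma 5 is unlikely to suffice there, since sigmoidal circuits can compute inner products modulo 2 with sublinearly many gates (Li, Reichman, Williams, & Wu, 2026).

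## Appendix

**A.1 Proof of Theorem 1.** We process the input in segments under the control of a counter, a standard device for automata networks (Dömösi & Nehaniv, 2005). All neurons will take finitely many values. Call a quantity *available* if it is a function of the current activations of the neurons built so far.

The function $\sigma^*$ is continuous and not a polynomial. Every function on a finite set of vectors is therefore a linear combination of $\sigma^*$-neurons (Pinkus, 1999, theorem 5.1). After adding neurons without feedback, we can thus supply a new neuron with any function of the current letter and of the current and previous values of available quantities. Since $\sigma^*(z)=z$ for $z\ge2$, any such function can be stored and made available, with any initial value. In particular, we can build delay lines.

Call a map on $\{1,\dots,q\}$ *elementary* if it is the identity, exchanges $j$ and $j+1$, or sends $j$ to $j+1$, fixing all other points. These maps generate all self-maps of the set. For each elementary map $f$ there is an offset $o$ such that

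$$\sigma^*(r+o)=f(r)+o\qquad(r=1,\dots,q),$$

namely $o=1$, $o=-j$, or $o=1/2-j$ in the three cases. Suppose an elementary map $f_t$, with offset $o_t$, is available at each time $t$. The neuron

$$x_t=\sigma^*(x_{t-1}-o_{t-1}+o_t),\qquad x_0=r_0+o_0,$$

satisfies $x_t=r_t+o_t$, where $r_t=f_t(r_{t-1})$. Hence the *register* $r_t$ is available. Registers with $q=2$ give the successive bits of a binary counter, so $t$ modulo any power of two can be made available.

Let the automaton have $q$ states. Choose a power of two $T$ such that every self-map of the states is a product of $T$ elementary maps. Make $t\bmod T$ and the last $2T$ letters available, padding initially with blanks that act as the identity. Start a register in the initial state of the automaton. During each segment of $T$ letters, let it execute the $T$ elementary maps whose product is the transition for the preceding segment.

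At the end of a segment, the register holds the state that the automaton had $T$ steps earlier. The current state is therefore a function of the counter, the last $T$ register values, and the last $2T$ letters. It can thus be made available, and any function of it can be passed to the linear output. $\square$

**A.2 Proof of Theorem 5.** Let $s(t)\in\mathbb R^N$ be the state of the network at the root of $t$. A *pattern* specifies for each neuron whether its net input is nonnegative. Imposing a pattern and a label $+$ or $\times$ at a vertex makes all net inputs and activations affine functions of the states of the two children. Say that a linear form on $\mathbb R^N$ has *level $i$* if it involves only the first $i$ blocks.

*Relevant linear forms.* Let $\Lambda_0$ consist of the coordinate forms. To obtain $\Lambda_{j+1}$, consider, for each pattern and operation, all net inputs and all functions $\lambda(s)$ with $\lambda\in\Lambda_j$. Add to $\Lambda_j$ their linear parts with respect to each of the two children. With $Q=2^{N+4}$, we have

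$$|\Lambda_{j+1}|\le|\Lambda_j|+2^{N+2}(N+|\Lambda_j|)\le Q|\Lambda_j|,$$

and hence $|\Lambda_j|\le Q^{j+1}$.

A random nonempty finite set $T$ of trees is *$(i,j,\eta)$-thin* if $spl(\lambda(s(T)))\le\eta$ for all $\lambda\in\Lambda_j$ of level $i$.

Suppose $T_1$ and $T_2$ are independent and $(i,j+1,\eta)$-thin. Let $T$ consist of all trees formed from a member of $T_1$ and a member of $T_2$ by a fixed operation. Addition is 1-simple. By lemma 2, any affine function whose two linear parts lie in $\Lambda_{j+1}$ and have level $i$ therefore has $spl$ at most $2\eta$ on $T_1\times T_2$.

If the pattern of the first $i$ blocks at the root is not constant on $T$, consider the first neuron whose sign varies. Its net input is one of fewer than $2^N$ affine functions of this kind. If the pattern is constant, then each $\lambda(s)$ with $\lambda\in\Lambda_j$ of level $i$ is one of at most $2^N$ such functions. Union bounds give:

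> **(P)** The pattern of the first $i$ blocks at the root is constant on $T$ except with probability $Q\eta$, and $T$ is $(i,j,Q\eta)$-thin.

*Parameters.* For an integer $D$, put

$$m=2^{D-1},\qquad r=12LQ^{3DL},\qquad\delta=\big(2rQ^{2DL+1}+1\big)^{2N}p^{1-m/20}.$$

Since $L\le N$, the logarithm of $r(2rQ^{2DL+1}+1)^{2N}$ is $O(N^3D)$. As $p\ge2$, we can choose $D\le C\log_2(2N)$, with $C$ absolute, so that $p\delta\le1/r$. By assumption, $n\ge DL$. Put $n_i=n-D(L-i)$ and $j_i=2D(L-i)$.

For $i=0,\dots,L$, we construct a random tuple $(t^a)_{a\in\mathbb F_p}$ such that $t^a$ is distributed as $E_{n_i}$ given $val=a$, and the set of its members is $(i,j_i,\eta_i)$-thin, where

$$\eta_0=0,\qquad\eta_i=Q^{3D}\eta_{i-1}+3/r.$$

For $i=0$, any coupling will do.

*Inductive step.* Let $W$ consist of independent tuples from stage $i-1$, one for each leaf of $E_D$. Draw $E_D$ independently of $W$, and replace each leaf with label $a$ by the member $t^a$ of its tuple. The resulting tree is distributed as $E_{n_i}$, and its value is independent of $W$.

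Call $W$ *good* if, at every interior vertex of $E_D$, the pattern of the first $i-1$ blocks is the same for all leaf labelings of $E_D$. Applying (P) over $2D$ levels shows that this fails with probability at most

$$4^DQ^{2D}\eta_{i-1}\le Q^{3D}\eta_{i-1}.$$

For good $W$, the first $i$ blocks together are computed by a circuit on $E_D$ with $k$-affine gates, because only the nonlinear neurons of block $i$ require questions. By lemma 5a, there are partitions of cost at most $p^{m/5}$ on whose rectangles the root state of these blocks has the form $f(\alpha)+f'(\beta)$.

We refine each rectangle as follows. For every $\lambda\in\Lambda_{j_i}$ of level $i$, use as thresholds the quantiles of $\lambda(f(\alpha))$ on this rectangle at $1/r,\dots,(r-1)/r$. Each open interval into which they cut the line has probability at most $1/r$. Group the vectors $\alpha$ according to whether they lie below, on, or above each threshold.

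An arrangement of $u$ hyperplanes in $\mathbb R^N$ has at most $\sum_{j\le N}2^j\binom uj\le(2u+1)^N$ faces. Hence there are at most $(2rQ^{2DL+1}+1)^N$ groups. For each $\lambda$, the image of a group under $\lambda\circ f$ is a single threshold or lies in one open interval. A half-line splits at most one of these intervals. The image of the group containing $\alpha$ therefore has $spl$ at most $1/r$. Treat $\beta$ in the same way. If $W$ is not good, use the trivial partition.

Let $\Pi$ consist of $W$ and the transcript of the refined partitions. Lemma 5b and (B2) give $\Delta(\Pi)\le\delta$. Let $T(\Pi)$ be the set of trees compatible with $\Pi$. Within an unrefined rectangle, the groups of $\alpha$ and $\beta$ are independent. By lemma 2, $T(\Pi)$ is therefore $(i,\,j_i,\,Q^{3D}\eta_{i-1}+2/r)$-thin.

To obtain the new tuple, draw $\Pi$ from its unconditional law. For each $a$, draw $\Pi^a$ from its law given $val=a$, coupled so that $P(\Pi^a\ne\Pi)\le\delta$. Then draw $t^a$ from the law of the tree given $\Pi^a$ and $val=a$. Each $t^a$ has the required distribution. Except with probability $p\delta\le1/r$, all $t^a$ belong to $T(\Pi)$. This completes the inductive step.

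*Conclusion.* We have $\eta_L\le3LQ^{3DL}/r=1/4$. The output is a coordinate of $s$, so any given half-line splits the outputs of the final tuple with probability at most $1/4$. Its members have the conditional laws of $E_n$ given the value. Hence every threshold test has bias at most $1/4$. $\square$
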